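# How Maxwell's demon hides in a truncated kinetic hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A potential force that carries an inertial Brownian particle between two equilibria must dissipate energy. Lower bounds follow from keeping the equations for the momentum cumulants up to order $n$ and requiring only that the cumulants be realizable. We ask whether these bounds converge to the true minimum, for a cost equal to the dissipation plus $g\ge0$ times the mean squared force. We prove that at every finite order smooth potentials do exactly as well as feedback that reads the momentum. If the size of the force is unrestricted, all bounds of order $n\ge2$ coincide. At $g=0$ they then equal the optimal mass transport bound and lie strictly below the true minimum. For $g>0$ the gap grows at least linearly over long horizons. For measurable potential forces with a fixed linear growth bound, and initial states with sub-Gaussian tails, Liouville's bound on the phase space density restores convergence.

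---

Experiments now resolve the heat released by the erasure of one bit, both with colloidal particles and with underdamped mechanical oscillators [1,2]. Without inertia, the least dissipation compatible with a given duration is fixed by optimal mass transport [3]. With inertia the problem is harder, because a potential depends on position alone but must steer a density on phase space. Work on it includes optimal harmonic protocols [4], Wasserstein bounds [5,6], expansions around the overdamped limit [7] and numerical optimization [8].

Muratore-Ginanneschi and Schwieger [9] rewrote the problem as a hierarchy of equations for the conditional momentum cumulants. They proposed that realizable truncations give successively finer lower bounds, the first being the mass transport bound. The limit of this sequence does not seem to have been examined. One might expect it to be the true minimum. Linear moment closures converge under stability assumptions [10], and so do moment relaxations of finite-dimensional control problems under convexity assumptions [11]. Relaxation gaps are known for occupation measures in variational problems [12], but that is a different relaxation.

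Here we show that the sequence of [9] stops improving at second order, for two separate reasons. Finitely many moment equations cannot distinguish a potential from a momentum-dependent force, which can cool the particle like a Maxwell demon [13]. Moreover, a vanishing fraction of fast particles can satisfy all equations beyond second order at vanishing cost. We compute the resulting bounds in two regimes, and then give a modified sequence that converges.

The construction borrows the representation of moments by beams from quadrature methods [14]. The successive addition of concentrated oscillations comes from convex integration [15]. The convergence proof adapts velocity averaging [16] to finitely many moment equations, as was done for discrete velocities in [17].

**Model.** We set the mass, the temperature and the Stokes time to one. We write $x=(q,p)\in\mathbb R^{2d}$ and $z=(t,q)\in[0,T]\times\mathbb R^d$. Integrals without a differential run over $t$ and $x$. Under a force $F$, the Langevin–Kramers process has generator $\mathfrak L=p\cdot\nabla_q+(F-p)\cdot\nabla_p+\nabla_p^2$, and its density obeys

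$$\partial_t\rho+p\cdot\nabla_q\rho+\nabla_p\cdot(J-p\rho-\nabla_p\rho)=0,\qquad J=\rho F.\tag{1}$$

A *potential* force has the form $F=-\nabla_qU(t,q)$. A *feedback* force may also depend on $p$. The position marginal is $\mu=\int\rho\,dp$.

Let $G_\Theta(p)$ be the centered Maxwellian at temperature $\Theta$. The end states are $\rho_j=\mu_jG_1$ for $j=\iota,\mathrm f$. Throughout, $\mu_j=e^{-S_j}$ is a probability density, $S_j$ is smooth, and $|q|+|\nabla S_j|$ has moments of all orders under $\mu_j$. Morrey's inequality applied to $\mu_j^{1/(d+1)}$ shows that $\mu_j$ is bounded. The cost is

$$\mathcal A=\int\rho\,\big(|p|^2+g|F|^2\big),\qquad g\ge0.\tag{2}$$

Its first term exceeds the mean heat release by $dT$. The cost in [9] has $|F-k\nabla\ln\mu|^2$ in the second term. Thus (2) is the case $k=0$, and it covers every $k$ when $g=0$.

We call a pair $(\rho,F)$ *admissible* if:

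1. $\rho>0$, and $\rho$ and $J$ are smooth functions of $z$ with values in the Schwartz functions of $p$;
2. $\int\rho\,(1+|q|+|p|+|F|)^l<\infty$ for every $l$;
3. the pair is at rest at both ends, that is, it equals $(\rho_\iota,-\nabla S_\iota)$ for $t$ near $0$ and $(\rho_{\rm f},-\nabla S_{\rm f})$ for $t$ near $T$.

Let $\mathcal P_n$ be the polynomials in $p$ of degree at most $n$. The *residual* $\mathcal R(P)$ is the function of $z$ obtained by multiplying the left side of (1) by $P$ and integrating over $p$. It is linear in $(\rho,J)$. A pair has *order* $n$ if

$$\mathcal R(P)=0\quad\text{for all }P\in\mathcal P_n.\tag{3}$$

These equations involve only the momentum moments of $\rho$ up to order $n+1$ and those of $J$ up to order $n-1$.

For a potential force, (3) is the cumulant hierarchy of [9] up to order $n$, written in moments. The cumulant of order $n+1$ is constrained only by realizability, meaning that all retained cumulants come from a positive density. Ref. [9] does not fix a closure. We choose this reading because it retains the true solutions, and so automatically gives lower bounds. A prescribed closure formula, such as maximum entropy [18], generally excludes them.

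Let $A_n$ be the infimum of (2) over admissible pairs of order $n$ with potential forces. Let $B_n$ be the infimum with feedback forces. The values $A_\infty$ and $B_\infty$ refer to solutions of (1), and an empty infimum is $+\infty$. Clearly

$$A_0\le A_1\le\dots\le A_\infty,\qquad B_n\le B_{n+1}\le B_\infty,\qquad B_n\le A_n.$$

A superscript $K$ indicates the additional restriction $\|F\|:=\sup|F|/(1+|q|)<K$.

**Bounds.** We first collect some standard estimates. Let $W$ be the quadratic Wasserstein distance between $\mu_\iota$ and $\mu_{\rm f}$, and let $v=\mu^{-1}\int p\rho\,dp$. The equation of order zero is the continuity equation for $(\mu,v)$. The Benamou–Brenier inequality [19] therefore gives $\int\rho|v|^2\ge W^2/T$, and hence the bound of [9],

$$A_0\ge W^2/T.\tag{4}$$

Solutions of (1) with a momentum-independent force and $\int\rho(|p|^2+|F|^2)<\infty$ also obey *Liouville's bound*

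$$\rho\le L:=e^{dT}\sup\rho_\iota.\tag{5}$$

For a smooth compactly supported force $\tilde F(z)$, this holds because the stochastic flow has Jacobian $e^{-dt}$.

For general $F$ we use the superposition principle [20]. It states that a narrowly continuous probability solution of a Fokker–Planck equation, with coefficients integrable against it, is the flow of marginals of a solution of the martingale problem. By Girsanov's theorem, the entropy of this process relative to the one driven by $\tilde F$ is at most $\frac14\int\rho|F-\tilde F|^2$. This can be made arbitrarily small, so Pinsker's inequality gives (5).

Now take an admissible solution of (1) with a potential force, multiply (1) by $1+\ln\rho$, and integrate. Condition 2 and (5) allow the cutoffs to be removed, and give

$$\int\frac{|\nabla_p\rho|^2}{\rho}=dT+\Delta,\qquad \Delta=\int(S_{\rm f}\mu_{\rm f}-S_\iota\mu_\iota)\,dq.$$

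In particular $A_\infty=\infty$ if $dT+\Delta\le0$. Otherwise the Cauchy–Schwarz inequality, applied to $dT=-\int(p-v)\cdot\nabla_p\rho$, yields

$$A_\infty\ \ge\ \frac{W^2}{T}+\frac{(dT)^2}{dT+\Delta}\ \ge\ \frac{W^2}{T}+dT-\Delta.\tag{6}$$

The last expression is the refined Second Law of [5].

**Kinetic hierarchies and feedback.** Fix $n\ge1$ and an admissible feedback pair $(\rho^0,F^0)$ of order $n$. We construct an admissible potential pair of order $n$ with almost the same cost.

The mechanism is as follows. Finitely many moments can be carried by finitely many beams of constant momentum. Each beam can be bunched into thin moving sheets. A potential that travels with the sheets pushes that beam and almost nothing else. The work lies in keeping (3) exact.

If a force bound is imposed, choose $K'$ with $\|F^0\|<K'<K$, and call a vector *allowed* at $q$ if its length is less than $K'(1+|q|)$. Otherwise all vectors are allowed. In both cases the condition is open and convex. Choose an open interval $I\Subset(0,T)$ such that the pair is at rest outside a compact subinterval of $I$. All modifications below are supported in $I\times\mathbb R^d$.

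*Configurations.* A *beam* consists of three objects:

- a weight $0\le w_i\in C_c^\infty(I\times\mathbb R^d)$, with support of diameter at most one;
- a constant momentum $c_i$;
- a smooth *private force* $f_i(z)$, parallel to a fixed direction.

A *configuration* consists of a smooth potential force $F$, a background $b>0$ as regular as in condition 1, and a locally finite family of beams. It represents

$$\rho=b+\sum_iw_i\delta_{c_i},\qquad J=F\rho+\sum_iw_if_i\delta_{c_i}.\tag{7}$$

We require that (3) holds, that $F$ is allowed everywhere, and that $F+f_i$ is allowed on $\operatorname{supp}w_i$.

Put $\Phi_0=|p|^2+g|F|^2$ and $\Phi_l=(1+|q|+|p|+|F|)^l$ for $l\ge1$. We track

$$C_l=\int b\,\Phi_l(q,p,F)+\sum_i\int w_i\,\Phi_l(q,c_i,F+f_i)\,dz,$$

starting from the values $\int\rho^0\Phi_l(q,p,F^0)$.

We shall perform two sequences of operations. Each operation has compact support in $z$ and changes every $C_l$ by a finite amount. Given $\epsilon_0>0$, we tune the $j$-th operation of each sequence so that $C_0,\dots,C_j$ change by less than $2^{-j}\epsilon_0$. Then each $C_l$ stays bounded, and $C_0$ increases by at most $2\epsilon_0$.

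*Repairs.* Let $\chi\ge0$ be a cutoff, with $b\ge\chi b_0$ for some continuous $b_0>0$. We can change the relevant moments of $\rho$ and of $J-F\rho$ by $\chi$ times any smooth functions of small supremum $\varepsilon$.

To do so, choose momenta at which evaluation gives a basis of the dual of $\mathcal P_{n-1}$. At each of them add $d$ beams of weight $\sqrt\varepsilon\,\chi$, split by a partition of unity if necessary. Private forces of size $O(\sqrt\varepsilon)$ along the coordinate axes then produce the required change of $J-F\rho$.

Next fix $\psi_\alpha\in C_c^\infty$ with $\int p^\beta\psi_\alpha\,dp=\delta_{\alpha\beta}$ for $|\alpha|,|\beta|\le n+1$. Adding to $b$ a combination of the $\chi\psi_\alpha$, with coefficients $O(\sqrt\varepsilon)$, sets the moments of $\rho$.

As $\varepsilon\to0$, the background loses at most $\chi b_0/2$, all forces remain allowed, and each $C_l$ changes by $o(1)$. If only the moments of $\rho$ are to change, no beams are needed.

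*Discretization.* Let $F$ derive from the potential $(1-\theta(t))S_\iota+\theta(t)S_{\rm f}$, where $\theta$ rises from $0$ to $1$ on a compact subinterval of $I$. Put $f^0=F^0-F$. Choose locally finite cutoffs $\chi_j(z)\ge0$ with supports of diameter at most one, whose sum is at most one and equals one wherever $f^0\neq0$. The density $(1-\sum_j\chi_j)\rho^0$ goes into the background.

For $\chi=\chi_j$, put $\eta\chi\rho^0$ into the background as well. Give the remainder $(1-\eta)\chi\rho^0$ the private force $f^\eta=f^0/(1-\eta)$. This leaves $(\rho,J)$ unchanged. For small $\eta$ it changes each $C_l$ little, by condition 2, and it preserves the force bound with a margin.

Take finitely many smooth $\beta_i\ge0$ on $\mathbb R^{2d}$ with small supports, whose sum is at most one and equals one on a large ball. Replace the remainder by the beams

$$w_i=(1-\eta)\chi\int\beta_i(p,f^\eta)\,\rho^0\,dp,\qquad(c_i,f_i)\in\operatorname{supp}\beta_i.$$

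Let the ball grow and then let the supports shrink. By condition 1, the moment errors are $\chi$ times smooth functions that tend uniformly to zero on $\operatorname{supp}\chi$. By condition 2, the errors in $C_l$ tend to zero. A repair with $b_0=\eta\rho^0$ removes the moment errors. Doing this for every $j$ produces a configuration.

*Removal of one beam.* Consider a beam $(w,c,f)$ and a point $(t_*,q_*)\in\operatorname{supp}w$. Choose orthonormal coordinates such that $f=\phi(z)e_1$ and $e_1\cdot q_*\ge0$. Take a cutoff $0\le\chi\le1$ equal to one on $\operatorname{supp}w$. We choose its support to have diameter at most two, and small enough that $F+f$ is allowed there.

For small $\sigma>0$, choose smooth 1-periodic functions $u$ and $h$ such that

$$\bar u=0,\qquad-\sigma\le u\le1,\qquad h\ge0,\qquad\bar h=1,\qquad uh=h.$$

Here a bar denotes the mean over a period. It follows that $\overline{|u|}\le2\sigma$. Let $\tilde u$ and $\tilde h$ be periodic primitives of $u$ and $h-1$. We evaluate all four functions at the phase $y=(q_1-c_1t)/\varepsilon$, where $c_1$ now means the first component of $c$. The *tangential* derivatives

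$$D_t=\partial_t+c\cdot\nabla_q,\qquad\partial_2,\dots,\partial_d\qquad(\partial_j=\partial_{q_j})$$

annihilate $y$.

We make three changes:

- Subtract $\varepsilon\chi\phi\tilde u$ from the potential. The force becomes $F'=F+\chi uf+\varepsilon\tilde u\nabla_q(\chi\phi)$.
- Replace the chosen beam by $wh\,\delta_c$, with no private force.
- Multiply all other private forces by $1-\chi u$.

With $\sum'$ running over the other beams, (7) changes by

$$\rho'-\rho=w(h-1)\delta_c,$$

$$J'-J=F(\rho'-\rho)+wf(h-1-u)\delta_c+\chi u\Big(f\rho-\sum\nolimits'w_if_i\delta_{c_i}\Big)+\varepsilon\tilde u\nabla_q(\chi\phi)\,\rho'.$$

Free transport produces no factor $1/\varepsilon$, because

$$(\partial_t+p\cdot\nabla_q)(\rho'-\rho)=(h-1)(D_tw)\,\delta_c.$$

Consider the new residuals $E_\alpha=\mathcal R((p-c)^\alpha)$ for $|\alpha|\le n$. Each is a finite sum of products of a periodic function of $y$ and a fixed smooth function of $z$ supported in $\operatorname{supp}\chi$. In every product, either the periodic factor has mean zero or there is an additional factor $\varepsilon$. Integration by parts shows that $\int_{-\infty}^{q_1}E_\alpha\,dq_1$ is $O(\varepsilon)$, together with all its tangential derivatives.

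We cancel the $E_\alpha$ by adding to the background a function $r$ with moments $r_\alpha=\int(p-c)^\alpha r\,dp$. The required equations, for $|\alpha|\le n$, are

$$\begin{aligned}\partial_1r_{\alpha+e_1}={}&-E_\alpha-(D_t+|\alpha|)r_\alpha-\sum_{j\ge2}\partial_jr_{\alpha+e_j}\\&+\sum_j\alpha_j\big[(F'-c)_j\,r_{\alpha-e_j}+(\alpha_j-1)\,r_{\alpha-2e_j}\big].\end{aligned}\tag{8}$$

Set $r_0=\varepsilon\tilde h\,\partial_1w$, and set $r_\alpha=0$ for all other $\alpha$ with $\alpha_1=0$. Every moment on the right of (8) has first index at most $\alpha_1$. Integration from $q_1=-\infty$ therefore determines all $r_\alpha$ with $|\alpha|\le n+1$, by induction on $\alpha_1$. Since $E_0=(h-1)D_tw$, the first equation gives

$$r_{e_1}=-\varepsilon\tilde h\,D_tw.\tag{9}$$

Tangential derivatives commute with the integration, and those of $F'$ are locally bounded uniformly in $\varepsilon$. By the same induction, each $r_\alpha$ and all its tangential derivatives are $O(\varepsilon)$ on compact sets. The supports lie in the half-tube $\operatorname{supp}\chi+\mathbb R_+e_1$.

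Choose $\ell$ as large as we please, with $q_1<\ell$ on $\operatorname{supp}\chi$. Let $\zeta(q_1)$ fall smoothly from $1$ to $0$ on $[\ell,\ell+1]$. Using the $\psi_\alpha$, add to $b$ a function with moments $\zeta r_\alpha$ about $c$. The residuals become

$$\zeta'(q_1)\,(r_{\alpha+e_1}+c_1r_\alpha).$$

They are $O(\varepsilon)$ and are supported in a fixed compact part of the half-tube with $q_1\ge\ell$. The residual with $\alpha=0$ vanishes, by (9) and the choice of $r_0$.

A linear functional on $\mathcal P_n$ that vanishes on constants has the form $P\mapsto\int\nabla P\cdot J''\,dp$. A repair of the current, supported within distance one of that compact set, therefore restores (3) exactly. It creates finitely many new beams, all in $|q|\ge\ell-1$.

Finally, move $wh\,\delta_c$ into the background as $wh\,G_\Theta(p-c)$. Let $\Theta\to0$ at fixed $\varepsilon$, and repair the moments of $\rho$.

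It remains to check the forces and the $C_l$. Up to $O(\varepsilon)$, the background and the other old beams now feel the forces

$$(1-\chi u)F+\chi u(F+f),\qquad(1-\chi u)(F+f_i)+\chi u(F+f).$$

These lie within $O(\sigma)$ of convex combinations of allowed vectors. By compactness they are allowed when $\sigma$, and then $\varepsilon$, is small.

The changes in these forces are uniformly bounded. Their $L^1(dz)$ norms are $O(\sigma)$ as $\varepsilon\to0$, so their effect on each $C_l$ is as small as we wish. The bunched beam feels $F+f+O(\varepsilon)$, and $wh\rightharpoonup w$. Its contribution to $C_l$ therefore tends to that of the original beam. The removal thus meets any prescribed tolerance.

*Exhaustion.* At step $j$, remove a beam whose support is nearest to $q=0$, and take $\ell\ge j$. Only finitely many beams ever meet a given ball in $q$, so all of them are eventually removed. Since $e_1\cdot q_*\ge0$, a removal changes nothing in $|q|<|q_*|-3$.

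On every compact set, therefore, the configuration eventually stops changing and contains no beams. The limit is a potential pair of order $n$ that satisfies conditions 1 and 3, and $\|F\|\le K'$ if a bound is imposed. Fatou's lemma gives condition 2 and bounds the cost by $\mathcal A(\rho^0,F^0)+2\epsilon_0$. We have proved our first result.

> **Result 1.** For every finite $n\ge1$, every $T>0$, $g\ge0$ and $K>0$,
> $$A_n=B_n,\qquad A_n^K=B_n^K.\tag{10}$$

**Saturation at second order.** We now leave the force unrestricted. By (10) we may work with feedback, for which two operations preserve the order of a pair, and also preserve (1).

The first is a *shift* along a smooth path $a(t)$:

$$\rho\mapsto\rho(t,q-a,p-\dot a),\qquad F\mapsto F(t,q-a,p-\dot a)+\ddot a+\dot a.$$

It simply shifts the left side of (1). The second is *averaging* of $(\rho,J)$. The averaged force is a conditional expectation. By Jensen's inequality, the cost and the integrals in condition 2 are at most their averages.

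Let $\kappa\propto e^{-1/(1-|\cdot|^2)}$ be the standard mollifier in any dimension, and let $\kappa_\eta$ be its rescaling to radius $\eta$. We use the fact that $|\partial^\beta\kappa|^l/\kappa^{l-1}$ is bounded for all $\beta$ and all $l\ge1$.

Let $n\ge3$, and let $(\rho,F)$ be admissible of order $n-1$. Write $\partial_e=e\cdot\nabla_p$. Tensor powers span the symmetric tensors, so we can fix $N$ unit vectors $e$ whose powers $e^{\otimes n}$ form a basis. Then

$$\mathcal R(P)=\sum_es_e(z)\,\partial_e^nP,\qquad P\in\mathcal P_n.$$

For a positive density $\gamma$ and a function $s(z)$, define

$$J_e[s,\gamma]=\frac{s}{\int\gamma\,dp}\;e\,(-\partial_e)^{n-1}\gamma.\tag{11}$$

Integration by parts shows that adding (11) to $J$ lowers $s_e$ by $s$ and changes nothing else in the residual on $\mathcal P_n$. We must cancel all the $s_e$ cheaply.

*Reduction to compact support.* Extend the pair at rest to all times. Let $\theta\in C_c^\infty(0,T)$ equal one on a neighborhood of a closed interval outside which the pair is at rest. Delay the pair by $y_0$, shift it along $a=\theta(t)(y_1+ty_2)$, and average over $(y_0,y_1,y_2)\in\mathbb R^{1+2d}$ with density $\kappa_\eta$.

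As $\eta\to0$, this raises the cost by at most $o(1)$. For small $\eta$ the new pair, again called $(\rho,F)$, is admissible of order $n-1$. Its $s_e$ are supported inside an interval on which $\theta=1$.

On that interval, $\rho$ is the old density integrated against the kernel

$$\kappa_\eta\big(t-t',\ q-q'-t(p-p'),\ p-p'\big).$$

By Jensen's inequality, every ratio $\partial^\beta\rho/\rho$, with derivatives in $(t,q,p)$, has all moments under $\rho$ there. So does $s_e/\mu$, since it is a conditional expectation of a polynomial in $p$, $F$ and these ratios. By Hölder's inequality, so does $J_e[s_e,\rho]/\rho$.

This has two consequences. First, the current $J^*=J+\sum_eJ_e[s_e,\rho]$ makes $(\rho,J^*/\rho)$ admissible of order $n$, possibly at a large cost. Second, adding only $\sum_eJ_e[(1-\chi)s_e,\rho]$ to $J$ changes the cost by $o(1)$ as the cutoff $\chi(q)$ increases to one. After this addition we may assume that the $s_e$ have compact support.

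*Fast particles.* For each $e$, shift the pair $(\rho,J^*/\rho)$ along

$$a=R\,\theta(t)(y_1+ty_2)\,e,$$

and average over $(y_1,y_2)\in\mathbb R^2$ with density $\kappa$. This gives a density $\gamma_e$ and a current $J^e$ of order $n$, with cost $O(R^2)$ as $R\to\infty$. In coordinates with $e=e_1$, and at times near the support of $s_e$,

$$\gamma_e=\frac1{R^2}\int\kappa\Big(\frac{q_1-q_1'-t(p_1-p_1')}{R},\frac{p_1-p_1'}{R}\Big)\,\rho(t,q_1',q_\perp,p_1',p_\perp)\,dq_1'\,dp_1'.$$

On $\operatorname{supp}s_e$ we have, with constants independent of large $R$,

$$\int\gamma_e\,dp\ge\frac cR,\qquad\int\frac{(\partial_e^{n-1}\gamma_e)^2}{\gamma_e}\,dp\le CR^{1-2n}\int\mu(t,q_1',q_\perp)\,dq_1'.$$

The first inequality holds because $\mu>0$ and the density of $y_1+ty_2$ is bounded below near zero. The second follows from the Cauchy–Schwarz inequality and the boundedness of $(\partial^\beta\kappa)^2/\kappa$. Integrating over the compact support of $s_e$ gives

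$$\int\frac{|J_e[s_e,\gamma_e]|^2}{\gamma_e}\le CR^{3-2n}\le CR^{-3}.\tag{12}$$

Take $m=R^{-5/2}$ and form the density and current

$$(1-Nm)\,(\rho,J)+\sum_e\Big(m\gamma_e,\ mJ^e+(1-Nm)J_e[s_e,\gamma_e]\Big).$$

They have order $n$. They are admissible, because $\partial_e^{n-1}\gamma_e/\gamma_e$ has all moments at the relevant times, by the Jensen argument above. Since $|J|^2/\rho$ is subadditive, (12) bounds the increase in cost by

$$C\big(mR^2+m^{-1}R^{-3}\big)=O(R^{-1/2}).$$

Hence $B_n\le B_{n-1}$ for every $n\ge3$. Together with (10), this gives the second result.

> **Result 2.** With no restriction on the size of the force, for every $T>0$ and $g\ge0$,
> $$A_2=A_3=A_4=\cdots=B_2.\tag{13}$$

**Vanishing cost of control.** To evaluate the bounds we need explicit feedback protocols. For any profile $\pi(q)$ and any smooth temperature $\Theta(t)>0$, substitution shows that

$$\rho=\pi\,G_\Theta,\qquad F=\Theta\,\nabla\ln\pi+\Big(1+\frac{\dot\Theta-2}{2\Theta}\Big)p\tag{14}$$

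solves (1).

Let $X,Y$ be random vectors with all moments finite. Let $\theta$ rise from $0$ to $1$ on some time interval and be constant near its ends. Shift (14) along $X+\theta(t)(Y-X)$ and average. This carries the position marginal from $\pi*\operatorname{law}X$ to $\pi*\operatorname{law}Y$. Over that interval it contributes

$$d\int\Theta\,dt+\mathrm E|Y-X|^2\int\dot\theta^2\,dt\tag{15}$$

to $\int\rho|p|^2$.

We join three such stages, with $\Theta=1$ near $t=0$ and $t=T$:

- $\pi=\mu_\iota$, with $X=0$ and $Y\sim\kappa_\eta$;
- $\pi=\kappa_\eta$, with $(X,Y)$ a coupling of $\mu_\iota$ and $\mu_{\rm f}$;
- $\pi=\mu_{\rm f}$, with $X\sim\kappa_\eta$ and $Y=0$.

As the coupling we take the optimal one mixed with a small fraction of the product coupling, so that $\rho>0$. The stages join smoothly because $\rho$ and $J$ in (14) are linear in $\pi$. Conditions 1 and 2 follow from the finiteness of all moments of $X$, $Y$ and $\nabla\ln\pi$. Hence $B_\infty<\infty$ for all $T$ and $g$.

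At $g=0$, make the first and last stages short, and let $\eta\to0$. Take $\theta$ nearly linear in the middle stage, and make $\int\Theta\,dt$ small. The sum of the contributions (15) then approaches $W^2/T$. We combine this with (4), (6) and (10).

> **Result 3.** With no restriction on the size of the force, $\sup_nA_n<\infty$ for all $T>0$ and $g\ge0$. At $g=0$, for every finite $n$,
> $$A_n=W^2/T<A_\infty.\tag{16}$$

Thus every truncation is controllable in any time. This includes the times $T\le-\Delta/d$, for which the true transition is impossible. In a cycle, every truncation lets the particle draw heat arbitrarily close to $dT$ from a single bath.

The Gaussian example plotted in [9] has $d=T=1$. Its mean moves from $0$ to $\sqrt2$ and its variance from $1$ to $1.7$. At $g=0$, every truncation gives $2+(\sqrt{1.7}-1)^2\approx2.092$, whereas (6) gives $A_\infty>2.882$.

**Long control horizons.** Let $g>0$ and $\lambda=\sqrt{1+1/g}-1$. For a pair of order two, integrating $\mathcal R(|p|^2)=0$ over $z$ gives $\int\rho\,F\cdot p=\int\rho|p|^2-dT$. Completing the square, we find

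$$\mathcal A=2g\lambda\,dT+g\int\rho\,|F+\lambda p|^2.\tag{17}$$

Hence $A_2\ge2g\lambda\,dT$.

For the converse, use the three stages above to reach $\pi G_\Theta$ in unit time, with $\pi$ Gaussian and $\Theta=1/(1+\lambda)$. Hold this state by (14), and go to $\rho_{\rm f}$ in the last unit of time. During the hold, $F+\lambda p=\Theta\nabla\ln\pi$. The mean square of this quantity tends to zero as $\pi$ broadens.

At order one, the term proportional to $p$ in the holding force can be smoothly switched off, since its conditional mean vanishes. Any $\Theta$ can then be held, at a cost per unit time that tends to zero with $\Theta$.

> **Result 4.** For fixed end states, $g>0$ and unrestricted forces,
> $$\lim_{T\to\infty}\frac{A_n}{T}=\begin{cases}0,&n\le1,\\[2pt]2d\big(\sqrt{g^2+g}-g\big),&2\le n<\infty.\end{cases}\tag{18}$$

The second rate is strictly less than $d$, while (6) gives $\liminf A_\infty/T\ge d$. The gap therefore grows at least linearly in $T$. Formula (18) also shows that the order two in (13) cannot be lowered.

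**Recovery of convergence.** A force bound excludes the fast particles used for (13), but by (10) it does not exclude feedback.

For example, let $g=0$ and $\mu_\iota=\mu_{\rm f}=e^{-S}$, with $\|\nabla S\|<K$. Staying at rest is optimal by (6), so $A^K_\infty=dT$. Now consider

$$\rho=e^{-S}\big(G_1+\varepsilon\,\theta(t)\nabla_p^2\psi\big),$$

where $0\le\theta\in C_c^\infty(0,T)$ is nonzero and $\psi(p)\in C_c^\infty$ is radial with negative integral. The field $p\,\nabla_p^2\psi$ is the gradient of a compactly supported function. Hence (1) holds after a change of $J$ that is compactly supported in $p$ and of size $O(\varepsilon)e^{-S}(1+|\nabla S|)$. For small $\varepsilon>0$, the force satisfies $\|F\|<K$ and the cost is below $dT$. By (10), $\sup_nA_n^K<A^K_\infty$.

The missing constraint is (5). Fix $K<\infty$, and assume that $\int e^{\nu_0|q|^2}\mu_\iota\,dq<\infty$ for some $0<\nu_0<1/2$. Define $\hat A_n$ as the infimum of (2) over measurable pairs such that

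$$F=-\nabla_qU,\qquad\|F\|\le K,\qquad0\le\rho\le L,\qquad\int\rho\,(1+|x|)^{n+1}<\infty,$$

and

$$\int\rho\,(\partial_t+\mathfrak L)V=\int\big(\rho_{\rm f}V|_{t=T}-\rho_\iota V|_{t=0}\big)\,dx\tag{19}$$

for all $V=\varphi(z)P(p)$ with $\varphi\in C_c^\infty([0,T]\times\mathbb R^d)$ and $P\in\mathcal P_n$. The bound $0\le\rho\le L$ is again a pointwise convex condition on the retained moments. It is realizability in the sense of Markov's moment problem [21].

Let $\hat A_\infty$ be the infimum of (2) over forces of the same class whose process carries $\rho_\iota$ to $\rho_{\rm f}$. By Girsanov's theorem such a process is unique in law. It has all moments finite and obeys (5). Therefore $\hat A_n\le\hat A_{n+1}\le\hat A_\infty$.

Suppose that $\lim\hat A_n<\infty$, and take pairs $(\rho_n,F_n)$ of order $n$ whose costs tend to this limit. We show that a subsequence converges to a true protocol.

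*Tails.* Put $Z=1+|x|^2$ and $\exp_N(s)=\sum_{l\le N}s^l/l!$. The force bound gives

$$\mathfrak LZ^l\le C_*\,l\,Z^l+4l^2Z^{l-1},$$

with $C_*$ depending only on $K$ and $d$. Let $\nu(t)=\nu_0e^{-(C_*+4\nu_0)t}$ and $H=\exp_N(\nu(t)Z)$. Summing over $l$ gives $(\partial_t+\mathfrak L)H\le4\nu_0H$.

If $2N\le n$, we may use $V=(T-t)e^{-4\nu_0t}H$ in (19), removing the cutoff in $q$ by the moment assumption. With $\nu=\nu(T)$ and $\omega_N(p)=\exp_N(\nu|p|^2)$, we obtain

$$\int\rho_n\exp_N(\nu|x|^2)\le C,\qquad\int\rho_n^2\,\omega_N\le CL\qquad(2N\le n).\tag{20}$$

The constant $C$ does not depend on $N$ or $n$. Write $\langle\rho,P\rangle=\int\rho P\,dp$. By (20) and the Cauchy–Schwarz inequality, $\langle\rho_n,P\rangle$ is bounded in $L^2(dz)$ for each polynomial $P$ and all large $n$.

*Compactness of moments.* Fix $\varphi\in C_c^\infty((0,T)\times\mathbb R^d)$ and put $u_n=\varphi\rho_n$. By (19), for each $P$ and all large $n$, the function

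$$b_{n,P}=\partial_t\langle u_n,P\rangle+\nabla_q\cdot\langle u_n,pP\rangle$$

is bounded in $L^2(dz)$.

Let $(\xi_0,\xi)$ be a unit vector in $\mathbb R^{1+d}$. The functions $(\xi_0+\xi\cdot p)P$ are dense in $L^2(e^{-\nu|p|^2}dp)$. Indeed, if $f$ is orthogonal to all of them, then $(\xi_0+\xi\cdot p)fe^{-\nu|p|^2}$ has an entire Fourier transform whose derivatives at zero all vanish. Thus $f=0$ almost everywhere.

Fix a polynomial $Q$ and $\epsilon>0$. We use this density, the convergence $1/\omega_N\downarrow e^{-\nu|p|^2}$, and the compactness of the sphere. They give an integer $N$ and finitely many polynomials $P_i$ such that, for every unit vector,

$$\min_i\int\frac{|Q-(\xi_0+\xi\cdot p)P_i|^2}{\omega_N}\,dp\le\epsilon^2.$$

After a Fourier transform in $z$, at a frequency of modulus $\Lambda$ we have

$$|\langle\hat u_n,Q\rangle|\le\epsilon\Big(\int|\hat u_n|^2\omega_N\,dp\Big)^{1/2}+\frac1\Lambda\sum_i|\hat b_{n,P_i}|.$$

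By Plancherel's theorem and (20), for large $n$ the frequencies above $\Lambda$ contribute at most $C\epsilon+C_\epsilon/\Lambda$ to the $L^2$ norm of $\langle u_n,Q\rangle$. Here $C$ does not depend on $\epsilon$. The supports lie in a fixed compact set, so these moments are relatively compact in $L^2(dz)$.

*Passage to the limit.* Along a subsequence, $\rho_n\to\rho$ and $F_n\to F$ in the weak-$*$ topology of $L^\infty_{\rm loc}$. The limit force is a gradient and satisfies $\|F\|\le K$.

By (20) and the compactness just proved, $\langle\rho_n,P\rangle\to\langle\rho,P\rangle$ strongly in $L^2_{\rm loc}$ for $0<t<T$. These moments are bounded in $L^2$ up to both ends. Hence $F_n\langle\rho_n,P\rangle$ converges weakly to $F\langle\rho,P\rangle$, and the limit satisfies (19) for every polynomial.

Since $\int\rho\,e^{\nu|x|^2}<\infty$, summing the Taylor series extends (19) to $P=e^{i\xi\cdot p}$. Fourier inversion then extends it to $P\in C_c^\infty$. Thus $\rho$ solves (1) with both boundary values. By the superposition principle, it is the density of the process driven by $F$.

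Finally, the cost is convex and weakly lower semicontinuous in $(\rho,\mu F)$. The cost of the limit is therefore at most $\lim\hat A_n$.

> **Result 5.** Suppose that $\mu_\iota$ has sub-Gaussian tails, and restrict the control to measurable potential forces with $\|F\|\le K<\infty$. For every $T>0$ and $g\ge0$, the truncations with Liouville's bound satisfy
> $$\hat A_n\uparrow\hat A_\infty\quad\text{in }[0,\infty].\tag{21}$$
> If the limit is finite, nearly optimal truncated controls converge weakly, along a subsequence, to an optimal control.

The proof applies to the cost of [9] for every $k$, because $|\mu F-k\nabla\mu|^2/\mu$ also defines a convex, weakly lower semicontinuous functional.

**Conclusion.** For the cost (2), realizability alone leaves the momentum hierarchy unable to tell a potential from feedback. With unrestricted forces, equations beyond second order add nothing to the lower bound. At $g=0$, nothing beyond the continuity equation does. With a force bound and sub-Gaussian initial tails, capping the phase space density excludes the thin beams and makes the bounds converge.

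We have not determined the uncapped bounds when $g>0$ and $k\neq0$, nor the values given by particular closure formulas. Result 5 concerns measurable forces, and we do not claim that smooth ones achieve the same value with exact end states.

---

**References**

[1] A. Bérut et al., Nature **483**, 187 (2012).

[2] S. Dago, J. Pereda, N. Barros, S. Ciliberto and L. Bellon, Phys. Rev. Lett. **126**, 170601 (2021).

[3] E. Aurell, C. Mejía-Monasterio and P. Muratore-Ginanneschi, Phys. Rev. Lett. **106**, 250601 (2011).

[4] A. Gomez-Marin, T. Schmiedl and U. Seifert, J. Chem. Phys. **129**, 024114 (2008).

[5] P. Muratore-Ginanneschi, arXiv:1401.3394, Sec. 5.

[6] R. Sabbagh, O. Movilla Miangolarra and T. T. Georgiou, Phys. Rev. Research **6**, 033308 (2024).

[7] J. Sanders, M. Baldovin and P. Muratore-Ginanneschi, arXiv:2403.00679.

[8] J. Sanders, D. Lucente, M. Baldovin and P. Muratore-Ginanneschi, arXiv:2610.41599.

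[9] P. Muratore-Ginanneschi and K. Schwieger, *How nanomechanical systems can minimize dissipation*, arXiv:1408.5298.

[10] Y. Bourgault, D. Broizat and P.-E. Jabin, arXiv:1206.4831.

[11] J. B. Lasserre, D. Henrion, C. Prieur and E. Trélat, SIAM J. Control Optim. **47**, 1643 (2008).

[12] M. Korda and R. Rios-Zertuche, arXiv:2205.14132.

[13] K. H. Kim and H. Qian, Phys. Rev. Lett. **93**, 120602 (2004). For optimal feedback cooling see Y. Chen, T. T. Georgiou and M. Pavon, J. Math. Phys. **56**, 113302 (2015).

[14] R. O. Fox, J. Comput. Phys. **227**, 6313 (2008).

[15] C. De Lellis and L. Székelyhidi Jr., Ann. of Math. **170**, 1417 (2009); S. Daneri and L. Székelyhidi Jr., Arch. Ration. Mech. Anal. **224**, 471 (2017).

[16] F. Golse, P.-L. Lions, B. Perthame and R. Sentis, J. Funct. Anal. **76**, 110 (1988).

[17] S. Mischler, Arch. Ration. Mech. Anal. **140**, 53 (1997).

[18] C. D. Levermore, J. Stat. Phys. **83**, 1021 (1996).

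[19] J.-D. Benamou and Y. Brenier, Numer. Math. **84**, 375 (2000).

[20] D. Trevisan, Electron. J. Probab. **21**, no. 22 (2016), Theorem 2.5, extending A. Figalli, J. Funct. Anal. **254**, 109 (2008).

[21] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems* (American Mathematical Society, 1977).
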